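# The Regret of Load Balancing from the Bulletin Board Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the bulletin board model, players see the delay of every machine but not the delay they would have caused by moving there. Kleinberg, Piliouras and Tardos bounded the makespan of Hedge in this model, and stated that Hedge keeps its no-regret property for all non-decreasing cost functions. We show that this statement fails even in self-play with linear costs. We then determine how much of it can be recovered by *public* rules, which, like Hedge, compute their mixed strategy from the board alone.

For $n\ge3$ jobs on $n$ identical machines that post waiting times, the optimal expected regret of a public rule against adaptive opponents is $T^{1-1/(2n-3)}$ over $T$ rounds, up to a factor polynomial in $n$. More generally, take any non-decreasing cost function that is not constant on positive loads, and pair it with a machine of suitable constant cost. We find the exact regret exponent of this game. It is $1/2$ if the function has no plateau and $1$ if it has two or more. With one plateau it is an explicit rational number determined by the plateau's position. The matching upper bounds hold for any number of machines.

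**General Terms:** Algorithms, Economics, Theory

**Keywords:** Regret, Lower Bounds, Load Balancing, Public Strategies

## 1. INTRODUCTION

A protocol for selfish users should make the system perform well, and it should give each user a reason to follow it. Online learning offers such a reason: a player who runs a no-regret algorithm does almost as well as with any fixed action, whatever the others do. By itself, this says little about the system. With $n$ jobs on $n$ identical machines, no-regret play can have makespan $\Theta(\sqrt n)$ times the optimum [6].

Kleinberg, Piliouras and Tardos [11] proposed a way to meet both requirements. Machines post their delays on a bulletin board, and every player runs Hedge on the posted delays. All players then share one mixed strategy, and for smooth, comparable machines the makespan is within a factor $O(\log n)$ of optimal. The reason to follow the protocol is their Proposition 3.1. It states that Hedge still has no regret when run on posted delays, for arbitrary non-decreasing costs. They remark that the same holds for every no-regret algorithm.

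Their analysis rests on the mixed strategy being a function of the board alone. We call a rule with this property *public*. Public rules also describe systems in which a controller publishes routing weights and stateless clients sample from them. A player who uses her own past choices can always obtain regret $O(\sqrt T)$ from a bandit algorithm [2], but then the common mixed strategy is lost. We ask how small the regret of a public rule can be.

### Our Results and Techniques.

We first show that Proposition 3.1 of [11] is false. In a linear game satisfying all the assumptions of that paper, players who all run Hedge have regret per round at least $1/16$ of the optimal makespan. This does not contradict the makespan bound of [11].

Our main results show that no other public rule achieves the stated guarantee, and identify what can be achieved. Throughout, regret is expected regret against each fixed machine, and the opponents may coordinate and adapt.

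- **Waiting times.** Consider $n\ge3$ jobs on $n$ identical machines. If a machine with $x$ jobs posts $x$, a public rule attains regret $O(n^3\sqrt T)$. If it posts the waiting time $\max(x-1,0)$, the incentives are unchanged, but every public rule has regret $\Omega(T^{1-1/(2n-3)})$. The constant is absolute, so regret is linear for horizons up to $2^{2n-3}$. The exponent is tight.
- **A classification.** A *plateau* is a maximal interval of two or more loads with equal cost. For every cost function that is not constant on positive loads, we find the optimal exponent when it is paired with a suitable constant-cost machine. Two plateaus force linear regret. With at most one plateau, the possible exponents are $\frac12$ and the two sequences $\frac23,\frac45,\frac67,\dots$ and $\frac35,\frac57,\frac79,\dots$.
- **A repair.** The upper bounds hold for any number of machines. For strictly increasing costs in $[0,1]$, our rule has regret $O(\sqrt T)$ in every fixed game, without knowing the cost functions. In the games of [11], its long-run makespan in self-play is within $O(\log n/\log\log n)$ of optimal.

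The lower bounds hold even if the rule knows the game. Costs with plateaus fall under Proposition 3.1 of [11], though not under the smoothness assumptions of its makespan theorem.

The proofs treat distributions of loads as polynomials. Adding the player's own job multiplies the opponents' polynomial by a linear form. We take a change that the board cannot display and divide it by this form. The quotient is a change in the opponents' play that alters the best machine, and only the remainder shows on the board. The size of the remainder determines the exponent. The algorithm inverts the same operation to estimate its losses.

### Prior work.

The closest work is [11]; the bulletin board goes back to Mitzenmacher [13]. Chen and Lu [8] extend the convergence analysis to mirror descent in nonatomic games, where a player does not affect the board. For atomic games they use bandit feedback. Neither paper gives regret lower bounds. The term "public" comes from the theory of repeated games [10].

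In finite partial monitoring games the learner knows her own action, and the optimal regret is $0$ or has exponent $1/2$, $2/3$ or $1$ [3]. Lattimore [12] obtains all exponents in $[1/2,1]$ using infinitely many outcomes, and obtains $4/7$ in a finite game for Rustichini's weaker notion of regret. Our games are finite and our regret is the ordinary one. The new exponents arise because the rule does not see its own draw.

We borrow several methods. Two-point lower bounds are standard in online learning [2], as are loss estimates obtained by inverting the feedback [14] and regularizers whose curvature matches the variance of the estimates [1]. Our makespan corollary adapts the convergence argument of Blum, Even-Dar and Ligett [5].

## 2. PRELIMINARIES

There are $n\ge2$ players, each with one unit job, and $m\ge2$ machines. Machine $e$ has a non-decreasing cost function $c_e:\{0,\dots,n\}\to\mathbb R_{\ge0}$. We count load in jobs, so our load $x$ is the flow $x/n$ of [11].

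Fix one player. In round $t$ she has a mixed strategy $P_t$. Her opponents, knowing the past and $P_t$, choose a load vector $y_t$ with total $n-1$. She independently draws a machine from $P_t$ and adds her job, producing the load vector $x_t$. Define
$$d_t(e)=c_e(x_t(e)),\qquad \ell_t(e)=c_e(y_t(e)+1).$$
The board shows $d_t$, while her cost for choosing $e$ is $\ell_t(e)$.

A rule is *public* if $P_t$ is determined by $d_1,\dots,d_{t-1}$ and possibly by random coins visible to everyone. The rule may depend on the horizon $T$. Its *regret* and *posted regret* are
$$R_T=\max_U\mathbf E\sum_{t\le T}\langle P_t-U,\ell_t\rangle,\qquad R^{\rm post}_T=\max_U\mathbf E\sum_{t\le T}\langle P_t-U,d_t\rangle,$$
where $U$ ranges over distributions on machines. Lower bounds on $R_T$ remain valid if the maximum is moved inside the expectation. Our upper bounds concern $R_T$ as defined. In *self-play*, all players draw independently from the same $P_t$.

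We use the chain rule for KL-divergence and the inequalities $KL\le\chi^2$ and $TV\le\sqrt{KL/2}$. We also use the basic inequality of mirror descent [4]. Let $D$ be the Bregman divergence of a differentiable convex function. If $P'$ minimizes $\langle g,\cdot\rangle+D(\cdot,P)$ over a convex set containing $U$, then
$$\langle g,P-U\rangle\le D(U,P)-D(U,P')+\langle g,P-P'\rangle-D(P',P).\tag{1}$$

## 3. SYSTEM ANALYSIS

Section 3.1 introduces the games and their exponents. Section 3.2 gives the counterexample for Hedge and describes the corrected rule. The theorems are in Section 3.3, and three calculations are postponed to Section 3.4.

### 3.1 Defining the games and the exponent

A *plateau* of $c$ is a maximal interval $\{a,\dots,b\}$, with $a<b$, on which $c$ is constant. If $c$ has exactly one plateau, put
$$k(c)=\max(1,n-b),\qquad l(c)=\max(1,a-1).$$
If it has none, put $k(c)=l(c)=1$. In both cases define
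$$\alpha(c)=\max\left\{\frac12,\ 1-\frac1{2k(c)-1},\ 1-\frac2{2l(c)+1}\right\}.$$
If $c$ has two or more plateaus, define $\alpha(c)=1$. Constant functions have $\alpha=1/2$.

The *Pigou game* of $c$ has two machines. The first has cost $c$, and the second has the constant cost $\theta=\frac1n\sum_{x=1}^nc(x)$.

The *waiting game* has $m=n$ machines, each with cost $\max(x-1,0)$. Here $\ell_t=y_t$, and the only plateau is $\{0,1\}$.

### 3.2 The learning algorithms and the bulletin board model

**Proposition 3.1.** *Let $m=n$ be even. Let half the machines be fast, with cost $x/(2n)$, and half be slow, with cost $x/n$. In self-play, every public rule with $R_T^{\rm post}\le T/(48n)$ has $R_T\ge T/(16n)$.*

**Proof.** Write $c_e(x)=\eta_ex$, and let $W$ be the distribution proportional to $1/\eta_e$. Given $P_t$, the mean of $d_t(e)$ is $n\eta_eP_t(e)$. Since $\eta_eW(e)$ does not depend on $e$,
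$$R_T^{\rm post}\ge n\,\mathbf E\sum_t\sum_e\eta_e\,(P_t(e)-W(e))^2.\tag{2}$$
Let $w_t$ be the mass of $P_t$ on the slow machines, and let $\bar w=\frac1T\sum_t\mathbf Ew_t$. The mass of $W$ on them is $1/3$. By Cauchy–Schwarz within each half and Jensen's inequality, the right side of (2) is at least $\frac{3T}n(\bar w-\frac13)^2$. Hence $\bar w\ge1/4$.

Given $P_t$, the mean of $\ell_t(e)$ is $\eta_e(1+(n-1)P_t(e))$. Let $U$ be uniform on the fast machines. By Cauchy–Schwarz within each half again, the expected regret against $U$ in round $t$, given $P_t$, is at least
$$\frac{w_t}n\left(\frac12+\frac{n-1}n(3w_t-1)\right).$$
This function of $w_t$ is convex, and it is at least $1/(16n)$ on $[1/4,1]$. Jensen's inequality completes the proof. □

The optimal makespan of this game is $1/n$. Hedge with rate $\varepsilon$ has posted regret at most $(\ln n)/\varepsilon+\varepsilon T/8$ [7, 9]. So for $n\ge4$ and large $T$, the proposition applies to the rates $\varepsilon\le n^{-3}$ of [11]. It also applies to any decreasing schedule with posted regret $o(T)$.

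The argument in [11] bounds posted regret. But $d_t$ depends on the player's current draw, so $\langle P_t,d_t\rangle$ is not her expected cost.

**The corrected rule.** Suppose that every $c_e$ takes values in $[0,1]$ and has at most one plateau. Let $k,l,\alpha$ be the maxima of $k(c_e),l(c_e),\alpha(c_e)$ over the machines. The rule is told $k$, $l$, and the delay on the plateau of each machine that has one. It needs nothing else about the costs. Set
$$\gamma=4T^{\alpha-1},\qquad\sigma=\sqrt\gamma.$$
The definition of $\alpha$ gives
$$\gamma^2T\ge16,\qquad(2/\gamma)^{2k-1}\le T,\qquad(2/\sigma)^{2l+1}\le T.\tag{3}$$
If $\gamma>1/(2m)$, the rule plays uniformly. Assume from now on that $\gamma\le1/(2m)$.

For each machine the rule keeps a sorted list $v_0<v_1<\cdots$. It contains the delays posted by that machine in earlier rounds, and its plateau delay if it has one. With $p=P_t(e)$ and $q=1-p$, the estimate $g_t(e)$ is given by the first case that applies.

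1. If $q<\sigma$, set $g_t(e)=d_t(e)+q$.
2. If $d_t(e)$ is not on the list, set $g_t(e)=0$.
3. If $d_t(e)=v_i$, set $g_t(e)=v_i+h_i$. Here $h$ solves
$$qh_j+ph_{j+1}=q(v_{j+1}-v_j)\tag{4}$$
for all consecutive entries, and vanishes at one entry, called the *anchor*. The anchor is the plateau delay if there is one. Otherwise it is the smallest entry when $p\ge1/2$, and the largest when $p<1/2$.

Let $\psi$ be a function on $[\gamma,1]$ with
$$\psi''(u)=\frac2\gamma\left[\Big(\frac2u\Big)^{2k-1}+\Big(\frac2{\max(1-u,\sigma)}\Big)^{2l-1}\right].$$
Let $D_\psi$ be its Bregman divergence, and put $D(P',P)=\sum_eD_\psi(P'(e),P(e))$. The rule starts with $P_1$ uniform. It chooses $P_{t+1}$ to minimize $\langle g_t,\cdot\rangle+D(\cdot,P_t)$ over distributions whose entries are all at least $\gamma$. This rule is public.

### 3.3 Main theorems

**Theorem 3.2.** *Let $n\ge3$ and $T\ge1$. For every public rule in the waiting game, there are opponents against whom*
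$$R_T\ge10^{-6}\,T^{1-1/(2n-3)}.$$

**Theorem 3.3.** *Let $c$ be non-decreasing with $c(1)<c(n)$. For every public rule in the Pigou game of $c$, there are opponents against whom $R_T=\Omega(T^{\alpha(c)})$. The constant depends only on $c$ and $n$.*

**Theorem 3.4.** *Suppose that every $c_e$ takes values in $[0,1]$ and has at most one plateau, and let $\alpha=\max_e\alpha(c_e)$. Against all opponents, the corrected rule satisfies*
$$R_T\le(20n+84)\,m\,T^\alpha.$$

After rescaling the costs, Theorem 3.4 gives regret $O(n^3T^{1-1/(2n-3)})$ in the waiting game. Together with the trivial bound $O(T)$, it also shows that the optimal regret in Theorem 3.3 is $\Theta(T^{\alpha(c)})$.

Correcting the regret does not harm the makespan. Write OPT for the optimal makespan.

**Corollary 3.5.** *Let $m\ge3$. Suppose the costs are strictly increasing and satisfy $\eta_ex\le c_e(x)\le C\eta_ex$, for arbitrary $\eta_e>0$. Then there is a public rule with $R_T=o(T)$ against all opponents. In self-play, every such rule has limiting time-averaged expected makespan $O(C^2\log m/\log\log m)\cdot\mathrm{OPT}$.*

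The games of [11] satisfy this hypothesis with constant $C$, by inequality (1) of that paper.

For the lower bounds, we identify a signed measure $\mu$ on load vectors with the polynomial $\sum_y\mu(y)\prod_ez_e^{y(e)}$. Absolute values and inequalities are taken coefficientwise. If $y_t$ has law $\mu$ and the player uses $P$, then $x_t$ has law $\mu\cdot\sum_eP(e)z_e$. A signed measure is *invisible* if, for each possible board, it gives total mass zero to the load vectors that produce that board.

**Lemma 3.6.** *Fix distributions $U_0,U_1$ on machines and numbers $\rho>0$, $K\ge1$ and $0<\lambda\le1$. Suppose that each mixed strategy $P$ is assigned two laws $\mu_0,\mu_1$ for the opponents' loads. Let $\pi_i$ be the resulting law of the total loads, and let $r_i(P)$ be the mean of $\langle P-U_i,\ell\rangle$ under $\mu_i$. Assume that for every $P$:*

*(i) $r_0+\lambda r_1\ge\rho$, and each of $r_0$ and $\lambda r_1$ is at least $-K\rho$;*

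*(ii) $\pi_1-\pi_0$ is an invisible measure plus a remainder $\xi$ with*
$$\chi:=\sum_x\frac{\xi(x)^2}{\pi_0(x)}\le\frac1{18K^2T},$$
*where $0/0=0$.*

*Then every public rule has $R_T\ge\rho T/4$ against some opponents.*

**Proof.** In world $i$, the opponents draw $y_t$ from the law $\mu_i$ assigned to $P_t$. Apply Cauchy–Schwarz to each set of load vectors with a common board. This shows that the $\chi^2$-divergence of the next board in world 1 from that in world 0 is at most $\chi$. By the chain rule and Pinsker's inequality, the two laws of the public history are within total variation distance $1/(6K)$. This history determines $P_1,\dots,P_T$.

Put $F=\min(\lambda r_1,(K+1)\rho)$. By (i), $r_0+F\ge\rho$, and $F$ takes values in an interval of length at most $3K\rho$. Therefore
$$\mathbf E_0\sum_tr_0(P_t)+\lambda\,\mathbf E_1\sum_tr_1(P_t)\ \ge\ \mathbf E_0\sum_t(r_0+F)(P_t)-\frac{3K\rho T}{6K}\ \ge\ \frac{\rho T}2.$$
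So one of the two expectations on the left is at least $\rho T/4$. □

**Proof of Theorem 3.2:** Let $U_0$ be uniform on machines $3,\dots,n$, and let $U_1$ be machine 1. Set
$$\gamma=\tfrac13(10^5nT)^{-1/(2n-3)},\qquad\lambda=\gamma/2,\qquad\rho=\gamma/144,\qquad K=72.$$
Given $P$, put $p=P(1)+P(2)$ and $q=1-p$.

*Suppose $p\ge\gamma$.* In both worlds, send all opponents to one random machine. Choose its distribution so that the mean load is $\frac{n-3}n+1$ on machines 1 and 2, and $\frac{n-3}n$ elsewhere. Then $r_0=p\ge\gamma$, $\lambda r_1=-\lambda q\ge-\gamma/2$ and $\xi=0$. So (i) and (ii) hold.

*Suppose $p<\gamma$.* Put $\zeta=p/q\le1/2$ and
$$H=\frac{z_1+z_2}2,\qquad A=\frac{P(1)z_1+P(2)z_2}p,\qquad B=\sum_{e\ge3}\frac{P(e)}qz_e,$$
with $A=H$ if $p=0$. Define two homogeneous polynomials of degree $n-1$:
$$\nu=(z_2-z_1)\sum_{j=0}^{n-2}(-\zeta A)^jB^{n-2-j},\qquad\omega=H\left(\sum_{j=0}^{n-2}(\zeta A)^jB^{n-2-j}+\frac{A^{n-2}}n\right).$$
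The measure $\omega$ has mass at most 3. The integral of $y(1)$ under $\omega$ is at most $\sum_j2^{-j}(j+\frac12)+1\le4$, and likewise for $y(2)$.

Let $\bar y=(n-1)/n$. To build $\mu_0$, start with $\omega/12$. Add multiples of $z_1^{n-1}$ and $z_2^{n-1}$ that bring the mean loads of machines 1 and 2 to exactly $\bar y$. Each multiple lies in $[0,1/n]$, so the mass used so far is at most $\frac14+\frac23<1$. Spread the remaining mass evenly over $z_3^{n-1},\dots,z_n^{n-1}$.

Put $\mu_1=\mu_0+\nu/24$. This is a probability law, because $\nu$ has mass zero and $|\nu|\le2\omega$.

We check (i). Under $\mu_0$, the mean loads of the machines $e\ge3$ average to $\bar y$. They have the form $\beta+\beta'P(e)$ with $\beta'\ge0$, so their $P$-weighted average is at least $\bar y$. The player's expected cost is therefore at least $\bar y$, and $r_0\ge0$.

Differentiating $\nu$ at $(1,\dots,1)$ shows that passing to $\mu_1$ moves mean load
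$$\delta=\frac1{24}\sum_{j=0}^{n-2}(-\zeta)^j\ge\frac1{48}$$
from machine 1 to machine 2, and changes no other mean. Hence $r_1\ge\delta q\ge1/72$ and $\lambda r_1\ge\rho$.

We check (ii). The sum in $\nu$ telescopes, giving
$$\pi_1-\pi_0=\frac\nu{24}(pA+qB)=\frac q{24}(z_2-z_1)\left(B^{n-1}-(-\zeta A)^{n-1}\right).$$
The measure $(z_2-z_1)B^{n-1}$ is invisible. It moves a lone job between machines 1 and 2, and both machines post zero in either case. The remainder vanishes if $p=0$. Otherwise
$$|\xi|\le\frac{q\zeta^{n-1}}{12}HA^{n-1},\qquad\pi_0\ge\frac p{12n}HA^{n-1}.$$
Since $HA^{n-1}$ has mass one,
$$\chi\le\frac{nq\zeta^{2n-3}}{12}\le n(3\gamma)^{2n-3}=\frac1{10^5T}\le\frac1{18K^2T}.$$

Lemma 3.6 gives $R_T\ge\gamma T/576$. The theorem follows because $(10^5n)^{1/(2n-3)}\le70$ for $n\ge3$. □

**Proof of Theorem 3.3:** Constants in this proof depend on $c$ and $n$, and $T$ is large. We record only the load on machine 1, so laws are polynomials in one variable $z$. Put
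$$p=P(1),\qquad q=1-p,\qquad\Delta(x)=c(x+1)-c(x).$$
The measure $(1-z)z^x$ is invisible whenever $\Delta(x)=0$.

Let $L$ be the linear functional with $L(z^y)=c(y+1)-\theta$. If the opponents' law is $\mu$, the regret in one round is $-qL(\mu)$ against machine 1 and $pL(\mu)$ against machine 2. The uniform law $u=\frac1n\sum_{y<n}z^y$ has $L(u)=0$. Since $c(1)<\theta<c(n)$, every real number close enough to zero equals $L(\mu)$ for some law $\mu$.

For $f\ge0$ and $j\ge1$ with $f+j\le n-1$, define
$$\nu_{f,j}=\frac{(1-z)z^f}{2n}\sum_{i=0}^{j-1}q^{j-1-i}(-pz)^i.$$
Its coefficients sum to zero and have absolute value at most $1/(2n)$. So $u\pm\nu_{f,j}$ are probability laws. Moreover,
$$\nu_{f,j}\cdot(q+pz)=\frac{(1-z)z^f}{2n}\left(q^j-(-pz)^j\right),\tag{5}$$
$$L(\nu_{f,j})=-\frac1{2n}\sum_{i=0}^{j-1}q^{j-1-i}(-p)^i\,\Delta(f+i+1).\tag{6}$$
The law $u\cdot(q+pz)$ has mass $q/n$ at load $0$, mass $p/n$ at load $n$, and mass $1/n$ at every other load. We apply Lemma 3.6 four times.

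*The exponent $1/2$.* Let $U_0$ be machine 2, let $U_1$ be machine 1, and let $\lambda=1$. For $\epsilon\le1/(2n)$, take
$$\mu_0=u+\epsilon(z^{n-1}-1),\qquad\mu_1=u-\epsilon(z^{n-1}-1).$$
Then $r_0,r_1\ge0$ and $r_0+r_1=\epsilon(c(n)-c(1))$. Also $|\pi_1-\pi_0|\le4n\epsilon\,\pi_0$, so $\chi\le16n^2\epsilon^2$. Taking $\epsilon$ to be a small multiple of $T^{-1/2}$ gives regret $\Omega(\sqrt T)$.

*Two plateaus.* Let the first plateau end at $b$. Put $f=b-1$, and choose $j$ so that the second plateau begins at $f+j$. At $p=0$, expression (6) equals $-\Delta(b)/(2n)<0$. So there are constants $\delta>0$ and $\gamma_0\in(0,1/2]$ with $L(\nu_{f,j})\le-\delta$ for all $p\le\gamma_0$.

Keep $U_0,U_1$ as above. Fix $\gamma\in(0,\gamma_0]$ and put $\lambda=\gamma/2$.

- If $p<\gamma$, take $\mu_0=u$ and $\mu_1=u+\nu_{f,j}$. Then $r_0=0$ and $\lambda r_1\ge\gamma\delta/4$.
- If $p\ge\gamma$, take $\mu_0=\mu_1=z^{n-1}$. With $G=c(n)-\theta>0$, we get $r_0\ge\gamma G$ and $\lambda r_1\ge-\gamma G/2$.

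Thus (i) holds with $\rho=\Omega(\gamma)$ and a constant $K$. Both terms of (5) are invisible, so $\chi=0$. Taking $\gamma=\gamma_0$ gives regret $\Omega(T)$.

*One plateau $\{a,\dots,b\}$ with $k=n-b\ge2$.* Use the preceding construction with $f=b-1$ and $j=k$. Condition (i) holds for the same reasons. The first term of (5) is invisible, and the second leaves the remainder
$$\xi=\pm\frac{p^k(1-z)z^{n-1}}{2n}.$$
For $p<\gamma$ this gives $\chi\le p^{2k-1}\le\gamma^{2k-1}$. Taking $\gamma$ to be a small multiple of $T^{-1/(2k-1)}$ gives regret $\Omega(T^{1-1/(2k-1)})$.

*One plateau $\{a,\dots,b\}$ with $l=a-1\ge2$.* Take $f=0$ and $j=a$. Since $\Delta(a)=0<\Delta(a-1)$, equation (6) gives
$$|L(\nu_{0,a})|=\frac{\Delta(a-1)}{2n}\,q+O(q^2).$$
So for one choice of sign, $\nu=\pm\nu_{0,a}$ satisfies $L(\nu)\ge\delta q$ for all small $q$, where $\delta>0$ is a constant.

Now let $U_0$ be machine 1 and $U_1$ be machine 2. Fix a small $\sigma>0$ and put $\lambda=\sigma$.

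- If $q\le\sigma/4$, take $\mu_0=\mu_1$ with $L(\mu_0)=\sigma$. Then $r_0\ge-\sigma^2/4$ and $\lambda r_1\ge\sigma^2/2$.
- If $q\ge2\sigma$, take $\mu_0=\mu_1$ with $L(\mu_0)=-\sigma$. Then $r_0\ge2\sigma^2$ and $\lambda r_1\ge-\sigma^2$.
- Otherwise, take $\mu_0=u$ and $\mu_1=u+\nu$. Then $r_0=0$ and $\lambda r_1\ge\delta\sigma^2/8$.

Thus (i) holds with $\rho=\Omega(\sigma^2)$ and a constant $K$. In the last case the second term of (5) is invisible, and the first leaves $\xi=\pm q^a(1-z)/(2n)$. Hence $\chi\le q^{2a-1}\le(2\sigma)^{2l+1}$. Taking $\sigma$ to be a small multiple of $T^{-1/(2l+1)}$ gives regret $\Omega(T^{1-2/(2l+1)})$.

When $k(c)=1$ or $l(c)=1$, the corresponding term in $\alpha(c)$ is below $1/2$. So these four bounds cover every case. □

**Proof of Theorem 3.4:** We return to the parameters of Section 3.2. If $\gamma>1/(2m)$, then $R_T\le T\le8mT^\alpha$. Otherwise fix a machine $e^*$. Let $U$ put mass $\gamma$ on every other machine and the rest on $e^*$. The regret against $e^*$ exceeds the regret against $U$ by at most $m\gamma T$.

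Sum (1) over the rounds. By Lemmas 3.8 and 3.9 below,
$$\mathbf E\sum_t\langle P_t-U,g_t\rangle\le2m\gamma T+12m\gamma T.$$

Let $\beta_t(e)$ be the mean of $g_t(e)-\ell_t(e)$ given the past and $y_t$. Replacing $g_t$ by $\ell_t$ adds
$$\mathbf E\sum_{t,e}(U(e)-P_t(e))\,\beta_t(e),$$
which we bound using Lemma 3.7.

A term with $q<\sigma$ is at most $q^2\le\gamma$, because $0\le\beta_t(e)\le q$ and $U(e)-P_t(e)\le q$. These terms contribute at most $m\gamma T$.

Any other term is at most $5\gamma T$ times the conditional probability that $d_t(e)$ is not on the list. Each machine posts an unlisted delay at most $n+1$ times. These terms contribute at most $5(n+1)m\gamma T$.

Altogether, $R_T\le(5n+21)m\gamma T=(20n+84)mT^\alpha$. □

**Proof of Corollary 3.5:** Existence follows from Theorem 3.4 after rescaling. Put
$$\varphi_e(p)=\mathbf E\,c_e(1+\mathrm{Bin}(n-1,p)).$$
The costs are strictly increasing, so $\varphi_e'\ge\delta$ for some constant $\delta>0$. Let $Q$ be the distribution that minimizes $\sum_e\int_0^{Q(e)}\varphi_e$. For some $\tau$ we have $\varphi_e(Q(e))\ge\tau$ for all $e$, with equality on the support of $Q$. In self-play,
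$$R_T\ge\mathbf E\sum_{t,e}(P_t(e)-Q(e))\,\varphi_e(P_t(e))\ge\delta\sum_t\mathbf E\|P_t-Q\|_2^2.$$
Expected makespan is a polynomial in the common mixed strategy. So its time average tends to its value at $Q$.

An optimal load vector $x^*$ has a machine with $x^*(e)\ge\max(1,nQ(e))$. Hence
$$\tau\le C\eta_e(1+x^*(e))\le2C\cdot\mathrm{OPT}.$$
For $e$ in the support of $Q$, put $M_e=1+(n-1)Q(e)\ge\max(1,nQ(e))$. Then $\eta_eM_e\le\tau$, so the delay of $e$ at load $x(e)$ is at most $C\tau\,x(e)/M_e$. The Chernoff bound gives $\Pr(x(e)\ge jM_e)\le(3/j)^j$ for $j\ge3$. A union bound yields $\mathbf E\max_ex(e)/M_e=O(\log m/\log\log m)$. □

Posted regret cannot replace regret in this corollary. Take $m=n$, $c_1(x)=x/n^2$, and $c_e(x)=x$ for $e>1$, so that $\mathrm{OPT}\le1/n$. By (2), posted regret $o(T)$ forces the time-averaged makespan to tend to that of $W$. Under $W$, each job avoids machine 1 with probability $\frac{n-1}{n^2+n-1}\ge\frac1{3n}$. The expected makespan is then at least $1/4$, which is at least $n/4$ times the optimum.

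### 3.4 Technical lemmas

We use the notation of Section 3.2. In the first two lemmas, fix a round and a machine, and condition on the past and on $y_t$. Write $y,x,g,\ell$ for the corresponding quantities, and put $\beta=\mathbf Eg-\ell$. Define
$$(s,\kappa)=\begin{cases}(p,\ k)&\text{if }p\le1/2,\\(\max(q,\sigma),\ l)&\text{if }p>1/2.\end{cases}$$
Note that $\gamma\le s\le1/2$.

**Lemma 3.7.** *We have $|g|\le2s^{-\kappa}$ and $\mathbf Eg^2\le8s^{1-2\kappa}$. If $q<\sigma$, then $0\le\beta\le q$. Otherwise $|\beta|\le5\gamma T\cdot\Pr(\text{the posted delay is unlisted})$.*

**Proof.** If $q<\sigma$, then $|g|\le2$ and $\beta=q\,(1-c_e(y+1)+c_e(y))$. All the claims follow. So assume $q\ge\sigma$, in which case $s=\min(p,q)$.

Unroll (4) from the anchor, using that the gaps $v_{j+1}-v_j$ sum to at most 1. At $j$ places above the anchor, $|h|\le\max(1,q/p)^j$. At $j\ge1$ places below it, $|h|\le\max(1,p/q)^{j-1}$.

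If there is no plateau, the choice of anchor gives $|h|\le1$ everywhere. Suppose there is a plateau $\{a,\dots,b\}$.

- A listed delay posted at load $x>b$ has $j\le x-b\le k$, and $j\le k-1$ unless $x=n$. The event $x=n$ has probability at most $p$.
- A listed delay posted at load $x<a$ has $j-1\le a-x-1\le l$, and $j-1\le l-1$ unless $x=0$. The event $x=0$ has probability at most $q$.

In every case, $|g|\le2s^{1-\kappa}$ outside an event of probability at most $s$, and $|g|\le2s^{-\kappa}$ on that event. Hence $\mathbf E|g|\le4s^{1-\kappa}$ and $\mathbf Eg^2\le8s^{1-2\kappa}$.

Suppose $c_e(y)$ and $c_e(y+1)$ are both listed. If they are equal, they are the anchor, and $g=\ell$. If not, they are consecutive entries $v_i,v_{i+1}$, because $c_e$ takes no value between them. Then (4) gives
$$\mathbf Eg=q(v_i+h_i)+p(v_{i+1}+h_{i+1})=v_{i+1}=\ell.$$

Otherwise the posted delay is unlisted with probability at least $s$, and $|\beta|\le1+\mathbf E|g|\le5s\cdot s^{-\kappa}$. It remains to check that $s^{-\kappa}\le\gamma T$. We have $k+1\le\max(2,2k-1)$ and $l+2\le2l+1$. So (3) gives $\gamma^{-k}\le\gamma T$ and $\sigma^{-l}\le\sigma^2T=\gamma T$. □

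**Lemma 3.8.** $\ \mathbf E\sup_{u\in[\gamma,1]}\big[g(p-u)-D_\psi(u,p)\big]\le2\gamma.$

**Proof.** Put $\Lambda=2s^{1-2\kappa}/\gamma$, and suppose $|u-p|\le s$. If $p\le1/2$, then $u\le2s$. If $p>1/2$, then $\max(1-u,\sigma)\le2s$. In both cases $\psi''(u)\ge\Lambda$.

Since $s^{2-\kappa}\ge s\ge\gamma$, Lemma 3.7 gives $|g|\le\Lambda s$. The expression in brackets is concave in $u$, with derivative $-g-\psi'(u)+\psi'(p)$. So it attains its maximum within distance $s$ of $p$. There it is at most
$$g(p-u)-\frac\Lambda2(u-p)^2\le\frac{g^2}{2\Lambda}.$$
Finally, $\mathbf Eg^2/(2\Lambda)\le2\gamma$ by Lemma 3.7. □

**Lemma 3.9.** *If $U$ puts mass $\gamma$ on all machines but one, then $D(U,P_1)\le12m\gamma T$.*

**Proof.** Let $I=\int_\gamma^1u(1-u)\psi''(u)\,du$. Each coordinate equal to $\gamma$ contributes $\int_\gamma^{1/m}(u-\gamma)\psi''(u)\,du\le2I$. The remaining coordinate contributes at most $\int_{1/m}^1(1-u)\psi''(u)\,du\le mI$. So $D(U,P_1)\le3mI$. Also,
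$$\frac\gamma2I\le\int_\gamma^1u\Big(\frac2u\Big)^{2k-1}du+\int_0^1v\Big(\frac2{\max(v,\sigma)}\Big)^{2l-1}dv.$$
The first integral is at most 2 if $k=1$, and at most $\gamma^2(2/\gamma)^{2k-1}$ otherwise. The second is at most 2 if $l=1$, and at most $\sigma^4(2/\sigma)^{2l+1}$ otherwise. By (3), each is at most $\gamma^2T$. Hence $I\le4\gamma T$. □

## 4. SUMMARY

Learning from the board alone keeps the players symmetric, but it limits their ability to account for their own effect on delays. With strictly increasing costs this effect can be removed, and regret $O(\sqrt T)$ is attainable. One plateau can make the regret exponent arbitrarily close to 1, even when the board only confuses an idle machine with one serving a single job. Two plateaus can make vanishing regret impossible for every public rule.

We have not optimized the polynomial factor in Theorem 3.4. Its best value for unknown, strictly increasing costs would measure how much a public rule pays to discover the cost functions.

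## 5. REFERENCES

[1] J. Abernethy, E. Hazan, and A. Rakhlin. *Competing in the dark: an efficient algorithm for bandit linear optimization*. COLT, 2008.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. *The nonstochastic multiarmed bandit problem*. SIAM Journal on Computing, 2002.

[3] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. *Partial monitoring: classification, regret bounds, and algorithms*. Mathematics of Operations Research, 2014.

[4] A. Beck and M. Teboulle. *Mirror descent and nonlinear projected subgradient methods for convex optimization*. Operations Research Letters, 2003.

[5] A. Blum, E. Even-Dar, and K. Ligett. *Routing without regret*. Theory of Computing 6:179–199, 2010.

[6] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. *Regret minimization and the price of total anarchy*. STOC, 2008.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

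[8] P.-A. Chen and C.-J. Lu. *Generalized mirror descents in congestion games*. arXiv:1605.07774, 2016.

[9] Y. Freund and R. Schapire. *Adaptive game playing using multiplicative weights*. Games and Economic Behavior, 1999.

[10] D. Fudenberg, D. Levine, and E. Maskin. *The folk theorem with imperfect public information*. Econometrica, 1994.

[11] R. Kleinberg, G. Piliouras, and É. Tardos. *Load balancing without regret in the bulletin board model*. PODC, 2009. Statement numbers refer to this version.

[12] T. Lattimore. *Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret*. arXiv:2202.10997, 2022.

[13] M. Mitzenmacher. *How useful is old information?* PODC, 1997.

[14] A. Piccolboni and C. Schindelhauer. *Discrete prediction games with arbitrary feedback and loss*. COLT, 2001.
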